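# Peak Age and Reconstruction Error in Finite Buffer Remote Tracking Systems: A Short Proof by First Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A remote monitor that receives samples through a small buffer needs recent samples to follow the current state, and well-spread samples to rebuild the past. Kang, Tripathi and Brinton quantified both needs for a Wiener source sampled through a non-preemptive last-come-first-served $M/M/1/B+1$ queue. They obtained the average peak age and the reconstruction error in closed form under two overflow policies: Keep-Old, which rejects the arrival, and Keep-Fresh, which overwrites the newest waiting packet. In this work, we give a short proof of these four formulas for every buffer size $B\ge1$ and all positive arrival and service rates. The peak ages telescope, so no inter-delivery time has to be computed. The reconstruction error is one third of the mean time to the next retained sample, so no second moment has to be computed. Each formula then takes a few lines, and depends on $B$ only through the probabilities that the system is empty or full.

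## I. Introduction

Sensors in health, surveillance and environmental monitoring often report to a receiver that uses their data twice. The newest sample drives immediate decisions, and the whole record is later used to recover the path of the source. The first use is commonly assessed by the Age of Information (AoI), the time since the newest delivered sample was taken. The second is assessed by the mean squared error of the reconstructed path. When the transmitter has a finite buffer, both depend on which packet is discarded at an overflow.

Kang, Tripathi and Brinton [1] studied this dependence for a Wiener source with Poisson sampling, exponential service and a non-preemptive Last-Come-First-Served (LCFS) buffer of size $B$. Their main analytical result is a set of four closed forms [1, Lemmas IV.1–IV.4]: the average peak age and the reconstruction error under each of the Keep-Old and Keep-Fresh policies.

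In this paper, we prove that result by a shorter route. The only queueing computations left are means of exponential times and the probabilities of the next one or two events.

### A. Related Works

For one waiting position, the peak age under both policies is due to Costa, Codreanu and Ephremides [2]. For an unlimited LCFS buffer, Chen and Huang [3] weight each state seen on arrival by the probability that the packet is informative, and then solve a recursion in the queue length. Xu and Gautam [4] treat unlimited LCFS buffers through a one-packet buffer that holds the newest arrival. Writing a peak as a generation gap plus a system time is standard; see Huang and Modiano [5] and the general sample-path treatment of Inoue *et al.* [6]. We use that decomposition here.

In remote estimation, Sun, Polyanskiy and Uysal [7] relate the causal error for a Wiener source to the age when sampling does not depend on the signal. For offline interpolation, a gap of length $Z$ contributes an expected error of $Z^2/6$. This Brownian bridge fact is used in [1], which cites [8] for it. We combine it with the classical residual-life identity of renewal theory [9].

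The closest work is [1] itself, which has the only earlier proof we know for general finite $B$. For the age, it computes the time between fresh deliveries by conditioning on the occupancy and on the number of stale packets served in between. For the error, it computes the second moment of the gap between retained samples. Under Keep-Fresh, this takes several cases and conditional Erlang moments summed over the number of arrivals in a service. Our proof needs neither computation. It shares with [1] the elementary freshness probabilities and waiting times, which we rederive.

### B. Contributions

Our contributions, all for the model of Section II, are the following.

- We reduce both metrics to stationary averages of three first-moment quantities (Lemma II.1).
- We evaluate these quantities for both policies (Lemmas III.1–III.4). This proves [1, Lemmas IV.1–IV.4] and their single-buffer cases [1, Lemmas III.1 and III.2]. The limits hold almost surely, and equal arrival and service rates need no separate treatment.
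- We read off that Keep-Fresh is strictly better than Keep-Old in both metrics for every finite $B\ge1$.

The heavy-traffic constants reported in [1] for a third policy, Inter-arrival-Aware dropping, are numerical estimates. We make no claim about them.

## II. System Model and Problem Formulation

### A. System Model

The source $W(t)$ is a standard Wiener process, independent of the queue. Its samples arrive as a Poisson process of rate $\lambda>0$ at a non-preemptive server with exponential service times of rate $\mu>0$.

The LCFS buffer is a stack with slots $1,\dots,B$, where $B\ge1$. An arrival that finds $n$ packets in the system enters service if $n=0$ and takes slot $n$ if $1\le n\le B$. At a service completion, the packet in the highest occupied slot enters service. The policies differ only when an arrival finds $n=B+1$:

- **Keep-Old (KO)** discards the arrival.
- **Keep-Fresh (KF)** overwrites slot $B$ with the arrival, as in [1, Appendix G].

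A packet is *retained* if it is never discarded or overwritten. The system empties infinitely often, so every retained packet is delivered.

We generate services by an independent Poisson process of *ticks* of rate $\mu$. A tick completes the service in progress, if there is one. Arrivals and ticks are together called *events*. The times between events are independent exponentials of mean $1/(\lambda+\mu)$. Independently of these times and of one another, events are arrivals or ticks with respective probabilities
$$p=\frac{\lambda}{\lambda+\mu},\qquad q=\frac{\mu}{\lambda+\mu}.$$

Under either policy, the number $N(t)$ of packets in the system is the same birth–death chain. With $\rho=\lambda/\mu$, its stationary law satisfies
$$\pi_n=\frac{\rho^n}{\sum_{j=0}^{B+1}\rho^j},\qquad p\pi_B=q\pi_{B+1},\qquad \pi_B=q(\pi_B+\pi_{B+1}).\tag{1}$$
The initial state does not affect long-term averages, so we let a packet arrive to an empty system at time $0$.

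### B. Age of Information

A delivered packet is *fresh* if it is newer than every packet delivered before it. Let $0=s_0<s_1<\cdots$ be the generation times of the fresh packets, and let $T_0,T_1,\dots$ be their system times. The age just before the $k$th fresh delivery is $A_k=s_k+T_k-s_{k-1}$. The generation gaps telescope, so the average peak age is
$$\bar A=\lim_{K\to\infty}\frac1K\sum_{k=1}^K A_k=\lim_{K\to\infty}\frac{s_K+\sum_{k=1}^K T_k}{K}.\tag{2}$$

It therefore suffices to count fresh packets and add up their delays. For an arrival that finds $n$ packets, define
$$f_n=\mathbb P(\text{fresh}),\qquad w_n=\mathbb E\big[(\text{waiting time})\,\mathbf 1_{\{\text{fresh}\}}\big].$$

Clearly $f_0=1$ and $w_0=0$. For other packets, both policies obey the following rule.

**Freshness rule.** *A packet placed in the buffer is fresh if and only if a tick occurs before another packet is placed in the buffer.*

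Indeed, if the tick comes first, the packet enters service as the newest one admitted so far. Otherwise it is either overwritten or covered in the stack, and in the latter case a newer packet is served before it.

### C. Reconstruction Error

The offline estimate $\hat W$ interpolates linearly between the retained samples, ordered by generation time. The long-term average reconstruction error is
$$\overline{\mathrm{RE}}=\lim_{T\to\infty}\frac1T\int_0^T\big(W(t)-\hat W(t)\big)^2\,dt.$$

Let $V(t)$ be the time from $t$ until the next retained sample is generated, and define
$$v_n=\mathbb E[V(t)\mid N(t)=n].$$

Condition on the path of the queue, and consider consecutive retained samples taken at $a$ and $a+Z$. Between them, $W-\hat W$ is a Brownian bridge, with variance $u(Z-u)/Z$ at time $a+u$. The expected error over this gap is thus
$$\int_0^Z\frac{u(Z-u)}{Z}\,du=\frac{Z^2}{6}=\frac13\int_a^{a+Z}V(t)\,dt.\tag{3}$$

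Averaging (2) and (3) gives the following lemma.

**Lemma II.1.** *Under either policy, almost surely,*
$$\bar A=\frac1\mu+\frac{1+\lambda\sum_n\pi_nw_n}{\lambda\sum_n\pi_nf_n},\qquad \overline{\mathrm{RE}}=\frac13\sum_n\pi_nv_n.\tag{4}$$

The proof is a routine renewal–reward argument, given in Appendix A.

## III. $M/M/1/B+1$ Queueing Systems

We now evaluate $f_n$, $w_n$ and $v_n$. Each lemma below follows by substituting the computation before it into (4). All four hold almost surely in the model of Section II, for every $B\ge1$ and $\lambda,\mu>0$. Appendix B checks that they are the expressions printed in [1].

### A. Keep-Old Policy

*1) The Average Peak Age:* An arrival that finds $1\le n\le B-1$ packets leaves room for another. It is therefore fresh exactly when the next event is a tick, and that event ends its wait. Hence $f_n=q$ and $w_n=q/(\lambda+\mu)$.

An arrival that finds $B$ packets fills the buffer until the next tick, so $f_B=1$ and $w_B=1/\mu$. An arrival that finds $B+1$ is discarded, so $f_{B+1}=w_{B+1}=0$. By (1),
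$$\sum_n\pi_nf_n=\pi_0+q(1-\pi_0-\pi_B-\pi_{B+1})+\pi_B=q+p\pi_0,$$
$$\begin{aligned}\lambda\sum_n\pi_nw_n&=pq(1-\pi_0-\pi_B-\pi_{B+1})+\rho\pi_B\\&=pq(1-\pi_0)-p\pi_B+\pi_{B+1}\\&=pq(1-\pi_0)+p\pi_{B+1}.\end{aligned}$$

**Lemma III.1.** *The average peak age under Keep-Old is*
$$\bar A_{\rm KO}=\frac1\mu+\frac{1+pq(1-\pi_0)+p\pi_{B+1}}{\lambda(q+p\pi_0)}.\tag{5}$$

*2) The Reconstruction Error:* If $N(t)\le B$, the next arrival is retained, so $v_n=1/\lambda$ for $n\le B$. If $N(t)=B+1$, we wait for a tick and then for an arrival, so $v_{B+1}=1/\mu+1/\lambda$.

**Lemma III.2.** *The average reconstruction error under Keep-Old is*
$$\overline{\mathrm{RE}}_{\rm KO}=\frac13\left(\frac1\lambda+\frac{\pi_{B+1}}{\mu}\right).\tag{6}$$

The first term is the error of lossless Poisson sampling, and the second is the cost of overflow.

### B. Keep-Fresh Policy

*1) The Average Peak Age:* Every arrival to a busy system is now placed in the buffer. It is fresh exactly when the next event is a tick. Thus $f_n=q$ and $w_n=q/(\lambda+\mu)$ for all $n\ge1$, and
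$$\sum_n\pi_nf_n=q+p\pi_0,\qquad\lambda\sum_n\pi_nw_n=pq(1-\pi_0).$$

**Lemma III.3.** *The average peak age under Keep-Fresh is*
$$\bar A_{\rm KF}=\frac1\mu+\frac{1+pq(1-\pi_0)}{\lambda(q+p\pi_0)}.\tag{7}$$

*2) The Reconstruction Error:* The first arrival after $t$ comes after a mean time $1/\lambda$. Unless it lands in slot $B$, it is retained, because no other slot is ever overwritten.

If it lands in slot $B$, the next retained sample is the last arrival before the following tick. The number of further arrivals before that tick is geometric with mean $p/q$, and each adds a mean time $1/(\lambda+\mu)$. The mean extra time is therefore $p/\mu$.

The first arrival after $t$ lands in slot $B$ in exactly two cases:

- $N(t)=B$ and no tick precedes the arrival, which has conditional probability $p$;
- $N(t)=B+1$ and at most one tick precedes it, which has conditional probability $1-q^2$.

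Using $p\pi_B=q\pi_{B+1}$, we obtain
$$\sum_n\pi_nv_n=\frac1\lambda+\frac p\mu\Big(p\pi_B+(1-q^2)\pi_{B+1}\Big)=\frac1\lambda+\frac p\mu(1+pq)\pi_{B+1}.$$

**Lemma III.4.** *The average reconstruction error under Keep-Fresh is*
$$\overline{\mathrm{RE}}_{\rm KF}=\frac13\left(\frac1\lambda+p(1+pq)\frac{\pi_{B+1}}{\mu}\right).\tag{8}$$

### C. Comparison and Asymptotic Behavior

Since $1-p(1+pq)=q^2(1+p)$, subtraction gives
$$\bar A_{\rm KO}-\bar A_{\rm KF}=\frac{p\,\pi_{B+1}}{\lambda(q+p\pi_0)}>0,\qquad\overline{\mathrm{RE}}_{\rm KO}-\overline{\mathrm{RE}}_{\rm KF}=\frac{q^2(1+p)\pi_{B+1}}{3\mu}>0.\tag{9}$$

Both $1/\pi_0=\sum_{j=0}^{B+1}\rho^j$ and $1/\pi_{B+1}=\sum_{j=0}^{B+1}\rho^{-j}$ increase with $B$. A larger buffer therefore strictly lowers both errors and strictly raises $\bar A_{\rm KF}$.

As $\lambda\to\infty$ with $B$ fixed, $\bar A_{\rm KO}\to3/\mu$ and $\bar A_{\rm KF}\to2/\mu$, while both errors tend to $1/(3\mu)$. The limits as $B\to\infty$ follow from $\pi_0\to(1-\rho)^+$ and $\pi_{B+1}\to(1-1/\rho)^+$. For example, when $\lambda>\mu$,
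$$\overline{\mathrm{RE}}_{\rm KF}\to\frac13\left[\frac1\lambda+p(1+pq)\Big(\frac1\mu-\frac1\lambda\Big)\right].$$
The expression given for this limit after [1, Lemma IV.4] is the limiting second moment of the gap. It agrees with ours after multiplication by $\mu/6$.

## IV. $M/M/1/2$ Queueing Systems

The single-buffer results need no separate argument. Let $B=1$ and $D=\lambda^2+\lambda\mu+\mu^2$. Then $\pi_0=\mu^2/D$, $\pi_2=\lambda^2/D$ and $q+p\pi_0=\mu(\lambda+\mu)/D$. Equations (5) and (7) become the formulas of [2]:
$$\bar A_{\rm KO}=\frac1\lambda+\frac3\mu-\frac2{\lambda+\mu},\qquad\bar A_{\rm KF}=\frac1\lambda+\frac1\mu+\frac{\lambda}{\mu(\lambda+\mu)}+\frac{\lambda}{(\lambda+\mu)^2}.$$
With the throughput $\lambda_{\rm eff}=\lambda\mu(\lambda+\mu)/D$, equations (6) and (9) give
$$\overline{\mathrm{RE}}_{\rm KO}=\frac{(\lambda+\mu)(\lambda^2+\mu^2)}{3\lambda\mu D},\qquad\overline{\mathrm{RE}}_{\rm KF}=\frac{\lambda_{\rm eff}}6\left(\frac{2(\lambda^2+\mu^2)}{\lambda^2\mu^2}-\frac{2\lambda(2\lambda+\mu)}{(\lambda+\mu)^4}\right).$$
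These are [1, Lemmas III.1 and III.2].

## V. Numerical Results

The table evaluates (5)–(8) at $\lambda=2$ and $\mu=1$. It illustrates the ordering (9), and shows that in this example a larger buffer improves reconstruction at the expense of freshness.

| $B$ | $\bar A_{\rm KO}$ | $\bar A_{\rm KF}$ | $\overline{\mathrm{RE}}_{\rm KO}$ | $\overline{\mathrm{RE}}_{\rm KF}$ |
|---|---|---|---|---|
| 1 | 2.833 | 2.389 | 0.357 | 0.322 |
| 2 | 3.069 | 2.598 | 0.344 | 0.312 |
| 3 | 3.197 | 2.712 | 0.339 | 0.307 |
| $\to\infty$ | 3.333 | 2.833 | 0.333 | 0.302 |

## VI. Conclusion

We derived the peak age and reconstruction error of Keep-Old and Keep-Fresh in the non-preemptive LCFS $M/M/1/B+1$ queue from first moments alone. The age requires only the frequency and delay of fresh packets. The error requires only the mean time to the next retained sample. Identities (2) and (3) also hold for dropping rules that inspect timestamps, but there the occupancy alone no longer determines the relevant means. Evaluating them for such rules is a natural next step.

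## Appendix A: Proof of Lemma II.1

We use two textbook facts.

- *Renewal–reward* [9]. Suppose that cycle lengths and nonnegative cycle rewards form i.i.d. pairs $(C,R)$ with finite means. Then the reward per unit time tends almost surely to $\mathbb E[R]/\mathbb E[C]$, however it accrues within a cycle.
- *Poisson arrivals see time averages* [10]. Arrivals that find $n$ packets occur at the long-run rate $\lambda\pi_n$.

Cut time at the arrivals that find the system empty. Each such packet is retained and fresh, and the system is empty again before the next cut. Freshness, system times, $V$ and $W-\hat W$ within a cycle are therefore determined by the events and the increments of $W$ in that cycle.

The cycles are i.i.d., and their length $C$ has finite mean because $N$ is a finite irreducible chain. By the two facts, a cycle spends mean time $\pi_n\mathbb E[C]$ in state $n$. It also contains on average $\lambda\pi_n\mathbb E[C]$ arrivals that find $n$ packets.

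Whether an arrival, or a time $t$, lies in the first cycle is known at that instant. The fate of that arrival, and the value of $V(t)$, depend on the past only through the occupancy. Conditioning on the past and applying Tonelli's theorem gives
$$\mathbb E[\text{number of fresh packets in a cycle}]=\lambda\,\mathbb E[C]\sum_n\pi_nf_n,$$
$$\mathbb E[\text{their total system time}]=\lambda\,\mathbb E[C]\sum_n\pi_n\Big(w_n+\frac{f_n}\mu\Big),$$
$$\mathbb E\int_0^CV(t)\,dt=\mathbb E[C]\sum_n\pi_nv_n.$$
The term $f_n/\mu$ arises because freshness is settled when service begins, and the service then has mean $1/\mu$. All three expectations are finite by the values found in Section III.

Renewal–reward now gives, almost surely,
$$\frac K{s_K}\to\lambda\sum_n\pi_nf_n,\qquad\frac1{s_K}\sum_{k=1}^KT_k\to\lambda\sum_n\pi_n\Big(w_n+\frac{f_n}\mu\Big).$$
Substituting into (2) proves the first formula of (4).

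Summing (3) over the gaps in a cycle shows that its expected integrated squared error is $\frac13\mathbb E\int_0^CV(t)\,dt$. Renewal–reward then proves the second formula. ∎

## Appendix B: Agreement with the Expressions in [1]

This appendix only translates notation. For $\lambda\ne\mu$, [1, Lemmas IV.1–IV.4] read
$$\bar A=\frac1\mu+\frac1{\mathcal C_1}\left[\frac1\lambda+\frac{1+pq}{\mu-\lambda}+a\rho^B\right],\qquad\overline{\mathrm{RE}}=\frac{\lambda_{\rm eff}}{6\,\mathcal C_2}\left[\frac{2\mu}{(\mu-\lambda)\lambda^2}+b\rho^B\right],$$
where
$$\mathcal C_1=1+\frac{\lambda\mu-\lambda^2\rho^B}{\mu^2-\lambda^2},\qquad\mathcal C_2=\frac{\mu-\lambda\rho^B}{\mu-\lambda},\qquad\lambda_{\rm eff}=\lambda\frac{1-\rho^{B+1}}{1-\rho^{B+2}}.$$
The coefficients are
$$a_{\rm KO}=\frac2\mu-\frac{1+q^2}{\mu-\lambda},\qquad a_{\rm KF}=\frac1\mu-\frac{1+p^2}{\mu-\lambda},$$
$$b_{\rm KO}=-\frac{2\lambda}{\mu^2(\mu-\lambda)},\qquad b_{\rm KF}=\mathcal Z_1+\mathcal Z_2-\frac{2\mu^2}{(\mu-\lambda)\lambda^3},$$
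with
$$\mathcal Z_1=\frac{2\mu^3(6\lambda^2+4\lambda\mu+\mu^2)+2\lambda^3(\lambda^2+3\lambda\mu+3\mu^2)}{\lambda^2\mu^2(\lambda+\mu)^3},$$
$$\mathcal Z_2=\frac{2\mu^2(3\lambda^2+3\lambda\mu+\mu^2)}{\lambda^3(\lambda+\mu)^3}+\frac2{\mu(\lambda+\mu)}.$$

Put $G=1/\pi_0=(1-\rho^{B+2})/(1-\rho)$. Then $\mathcal C_1=p+qG$, $\lambda_{\rm eff}=\lambda\mathcal C_2/G$ and $G\pi_{B+1}=\rho^{B+1}$.

*1) Peak Age:* Equation (7) gives
$$\mathcal C_1\Big(\bar A_{\rm KF}-\frac1\mu\Big)=\frac{G+pq(G-1)}\lambda=\frac1\lambda+\frac{(1+pq)(1-\rho^{B+1})}{\mu-\lambda}.$$
Since $\rho q=p$, the coefficient of $\rho^B$ is $-(\rho+p^2)/(\mu-\lambda)=a_{\rm KF}$. Equation (5) adds $p\rho^B/\mu$ to the right side. This matches Keep-Old, because $q^2-p^2=(\mu-\lambda)/(\lambda+\mu)$ gives
$$a_{\rm KO}-a_{\rm KF}=\frac1\mu-\frac1{\lambda+\mu}=\frac p\mu.$$

*2) Reconstruction Error:* Let $\kappa=1$ for Keep-Old and $\kappa=p(1+pq)$ for Keep-Fresh. Equations (6) and (8) give
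$$\frac{6\,\mathcal C_2}{\lambda_{\rm eff}}\,\overline{\mathrm{RE}}=\frac{2G}{\lambda^2}+\frac{2\kappa\rho^B}{\mu^2}=\frac{2\mu}{(\mu-\lambda)\lambda^2}+\left(\frac{2\kappa}{\mu^2}-\frac2{\mu(\mu-\lambda)}\right)\rho^B.$$
For $\kappa=1$, the coefficient of $\rho^B$ is $b_{\rm KO}$. For Keep-Fresh, it equals $b_{\rm KF}$ exactly when
$$\mathcal Z_1+\mathcal Z_2=\frac{2p(1+pq)}{\mu^2}+\frac{2(\lambda^2+\lambda\mu+\mu^2)}{\mu\lambda^3}.$$
Both sides are homogeneous of degree $-2$, so we may set $\mu=1$. After multiplication by $\lambda^3(1+\lambda)^3/2$, each side equals
$$\lambda^6+4\lambda^5+5\lambda^4+7\lambda^3+7\lambda^2+4\lambda+1.$$
Hence (5)–(8) coincide with the four formulas of [1]. ∎
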